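\documentclass[envcountsame,envcountsect,runningheads]{llncs}
\usepackage{amsmath,amssymb,xspace}

\newcommand{\SHI}{$\mathcal{SHI}$\xspace}
\newcommand{\ALC}{$\mathcal{ALC}$\xspace}
\newcommand{\EXPTIME}{\textsc{ExpTime}\xspace}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\mT}{\mathcal{T}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\mJ}{\mathcal{J}}
\newcommand{\sub}{\sqsubseteq_{\mR}}
\newcommand{\is}{\!:\!}
\newcommand{\Trans}{\mathtt{Trans}}
\newcommand{\Next}{\mathtt{Next}}
\newcommand{\Fr}{\mathtt{Frontier}}
\newcommand{\Tableau}{\mathtt{Tableau}}
\newcommand{\Status}{\mathit{Status}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\Unsat}{\mathsf{unsat}}
\newcommand{\conv}{(\mathit{conv})}

\title{Cut-Free ExpTime Tableaux for SHI Knowledge Bases:\\
A Smaller Calculus and a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Cut-Free \EXPTIME Tableaux for \SHI}
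\institute{}

\begin{document}
\maketitle

\begin{abstract}
Nguyen showed that satisfiability of \SHI knowledge bases can be decided by a
cut-free tableau procedure in exponential time. We reprove this result with a
smaller procedure, which has five rules, shares all of its nodes, and is
correct for every order of rule application. Inverse roles are handled by one
branching rule whose alternatives are read off the current tableau of a
successor.

\medskip\noindent
\textbf{Keywords}: description logics, inverse roles, cut-free tableaux,
global caching.
\end{abstract}

\section{Introduction}

Description logics are the formalisms behind ontology languages such as OWL.
A knowledge base in such a logic has axioms on roles (the RBox), axioms on
concepts (the TBox) and facts about individuals (the ABox), and the usual
reasoning tasks reduce to deciding whether it has a model~\cite{dlbook}. The
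logic \SHI is obtained from \ALC by allowing transitive roles, role
hierarchies and inverse roles. Its knowledge base satisfiability problem is
\EXPTIME-complete~\cite{dlbook,Tobies}.

A tableau procedure can meet this bound by keeping one node for each set of
formulas. This technique, global caching, goes back to
Pratt~\cite{Pratt,GN13}. Inverse roles interfere with it, because a successor
may demand formulas of its predecessor, and a shared node has many
predecessors. For concept satisfiability in \SHI, Horrocks and
Sattler~\cite{HS} gave a tableau procedure that is not worst-case optimal.
Gor\'e and Nguyen~\cite{GN07} gave an optimal one, which guesses the demands
in advance by analytic cuts. Gor\'e and Widmann~\cite{GW09,GW10} avoided cuts
for $\mathcal{ALCI}$ and for PDL with converse. They share only saturated
nodes, called states, and restart a state with more formulas when it proves
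too small. Nguyen~\cite{N11} extended this approach to \SHI with ABoxes, and
later to $\mathcal{SHIQ}$~\cite{N12}.

In these cut-free procedures an unsaturated node belongs to a particular
parent state, and it can fail merely because it does not fit that parent. The
reasons for such failures must be stored, propagated and justified. The
procedure of~\cite{N11} has eleven rules and thirteen node attributes. Its
soundness proof establishes eight assertions simultaneously, by induction on
two kinds of time-stamp.

We show that this bookkeeping can be dropped. A node never looks at its
predecessors. Instead, a node $X$ containing an existential restriction looks
at the open leaves of the tableau built so far for its successor. If some leaf
demands nothing new of $X$, then $X$ is left alone. Otherwise $X$ is split,
with one branch for the demands of each leaf. This is an ordinary sound
branching rule, so the usual tableau invariant proves soundness. When no rule
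applies, every existential restriction has a witness, which gives
completeness.

The main theorem of~\cite{N11} says that a cut-free tableau procedure builds,
in exponential time, a rooted ``and-or'' graph whose root has status $\Unsat$
exactly when the given \SHI knowledge base is unsatisfiable.
Theorem~\ref{thm} below is this statement, for arbitrary RBoxes, TBoxes and
ABoxes, with our smaller procedure in place of Nguyen's. It is not a
verification of the pseudocode of~\cite{N11}, which as printed needs a
correction (Remark~\ref{rem}). The proof uses no outside results.

Most of the ingredients are borrowed. Enlarging a node by the demands of its
successors is the idea of~\cite{GW09,GW10,N11}, and ABoxes are used as nodes
in~\cite{N11}. Concepts are written as assertions about a dummy individual, as
in~\cite{N12}. Transitive roles are treated by the $\forall_+$-rule
of~\cite{HS}. The model construction is the one familiar from filtration and
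type elimination (see, e.g.,~\cite{KSS}). Consequence-based
calculi~\cite{SMH} also pass information back from shared successors, in the
form of derived clauses. Our contribution is the form of the converse rule and
the proof that it permits.

Section~\ref{sec:prel} fixes the syntax and semantics.
Section~\ref{sec:proc} defines the procedure, bounds its running time and
states the theorem. Section~\ref{sec:proofs} proves soundness and
completeness, and Section~\ref{sec:conc} concludes.

\section{Syntax and Semantics of \SHI}\label{sec:prel}

We write $A,B$ for concept names, $r,s$ for role names and $a,b$ for
individuals. A \emph{role} $R$ is a role name $r$ or its inverse $r^-$, and
$(r^-)^-=r$. \emph{Concepts} are given by
\[
C,D ::= \top \mid \bot \mid A \mid \lnot C \mid C\sqcap D \mid C\sqcup D
\mid \forall R.C \mid \exists R.C .
\]
A \emph{knowledge base} $(\mR,\mT,\mA)$ consists of three finite sets: an
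\emph{RBox} $\mR$ of axioms $R\sqsubseteq S$ and $R\circ R\sqsubseteq R$, a
\emph{TBox} $\mT$ of axioms $C\sqsubseteq D$ and $C\doteq D$, and an
\emph{ABox} $\mA$ of assertions $a\is C$ and $R(a,b)$.

Let $\sub$ be the least reflexive and transitive relation on roles such that
$R\sub S$ and $R^-\sub S^-$ for each axiom $R\sqsubseteq S$ of $\mR$. Call
$R$ \emph{transitive} if $\mR$ contains $R\circ R\sqsubseteq R$ or
$R^-\circ R^-\sqsubseteq R^-$. Thus $R\sub S$ implies $R^-\sub S^-$, and the
inverse of a transitive role is transitive.

An \emph{interpretation} $\mI$ has a non-empty domain $\Delta^\mI$ and
specifies sets $A^\mI\subseteq\Delta^\mI$, relations
$r^\mI\subseteq\Delta^\mI\times\Delta^\mI$ and elements
$a^\mI\in\Delta^\mI$. The role $r^-$ denotes the converse of $r^\mI$, the
Boolean constructors denote the set operations, and
\begin{align*}
(\forall R.C)^\mI &= \{x \mid y\in C^\mI \text{ for all $y$ with }
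  (x,y)\in R^\mI\},\\
(\exists R.C)^\mI &= \{x \mid y\in C^\mI \text{ for some $y$ with }
  (x,y)\in R^\mI\}.
\end{align*}
For a set $\Gamma$ of concepts, $\Gamma^\mI$ is the set of elements lying in
$C^\mI$ for all $C\in\Gamma$.

In axioms, $\sqsubseteq$ means inclusion, $\doteq$ equality and $\circ$
composition. The assertions $a\is C$ and $R(a,b)$ mean $a^\mI\in C^\mI$ and
$(a^\mI,b^\mI)\in R^\mI$. A \emph{model} of a knowledge base makes all its
axioms and assertions true, and the knowledge base is \emph{satisfiable} if a
model exists. In a model of $\mR$, $R\sub S$ implies
$R^\mI\subseteq S^\mI$, and transitive roles denote transitive relations.

\section{A Tableau Decision Procedure with Five Rules}\label{sec:proc}

We adopt the input conventions of~\cite{N11}, which cost no generality.
Concepts are in negation normal form (NNF), so $\lnot$ is applied only to
concept names. The TBox is a set of concepts required to hold at every
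element: $C\sqsubseteq D$ becomes the NNF of $\lnot C\sqcup D$, and
$C\doteq D$ counts as two inclusions. The ABox is non-empty (otherwise add
some $a\is\top$).

Fix such a knowledge base $(\mR,\mT,\mA)$, and an individual $\tau$ not
occurring in it, which will stand for unnamed elements. By a \emph{model of}
an ABox $X$ we mean a model of $(\mR,\mT,X)$. Put
$X(a)=\{C\mid a\is C\in X\}$ and $a\is\Gamma=\{a\is C\mid C\in\Gamma\}$. The
\emph{transfer} of a set $\Gamma$ of concepts through a role $R$ is
\begin{align*}
\Trans(\Gamma,R) ={}& \{D \mid \forall S.D\in\Gamma,\ R\sub S\}\ \cup\\
& \{\forall P.D \mid \forall S.D\in\Gamma,\ R\sub P\sub S,\
   P \text{ transitive}\}.
\end{align*}
For an assertion $\varphi=a\is\exists R.C$ in $X$, the ABox describing a
witness for $\varphi$ is
\[
\Next(X,\varphi)=\tau\is\big(\{C\}\cup\Trans(X(a),R)\cup\mT\big).
\]

A tableau is a finite rooted ``and-or'' graph $G=(V,E,\nu)$. Its nodes
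\emph{are} ABoxes, so no ABox occurs twice. Each node is created as an
\emph{and-node} without successors, and may later become an \emph{or-node}.
The successors of an or-node are proper supersets of it and never change. We
can therefore define
\[
\Fr(X)=
\begin{cases}
\{X\} & \text{if $X$ is an and-node,}\\
\bigcup\,\{\Fr(Y)\mid (X,Y)\in E\} & \text{if $X$ is an or-node.}
\end{cases}
\]
The members of $\Fr(X)$ are and-nodes that include $X$. They are the open
leaves of the part of the tableau that has so far been built for $X$.

Statuses are defined in the usual way. The nodes with status $\Unsat$ form the
least set that contains every or-node all of whose successors are in the set,
and every and-node some successor of which is in the set. In particular, an
or-node without successors has status $\Unsat$. All other nodes are
$\mathsf{open}$.

Rules are applied to and-nodes only. There is one \emph{transitional} rule:
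\begin{itemize}
\item[$(\exists)$] If $\varphi=a\is\exists R.C$ belongs to $X$ and
$\Next(X,\varphi)$ is not yet a successor of $X$, make it one. The node $X$
remains an and-node.
\end{itemize}
The four \emph{static} rules are listed in Table~\ref{tab}. A static rule is
applicable to $X$ if its condition holds and \emph{$X$ itself is not among its
conclusions}. Applying it turns $X$ into an or-node whose successors are
exactly the conclusions; any earlier edges leaving $X$ are dropped. With every
rule, a successor that is not already in $V$ is added as a new node.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
Rule & Condition & Conclusions\\
\hline
$(\bot)$ & $a\is\bot\in X$ or $\{a\is A,\ a\is\lnot A\}\subseteq X$ & none\\
\hline
$(\sqcap)$ & $a\is(C\sqcap D)\in X$ & $X\cup\{a\is C,\ a\is D\}$\\
\hline
$(\sqcup)$ & $a\is(C\sqcup D)\in X$ &
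  $X\cup\{a\is C\}$ and $X\cup\{a\is D\}$\\
\hline
$(\forall)$ & $R(a,b)\in X$ & $X\cup b\is\Trans(X(a),R)$\\
\hline
\multicolumn{3}{|c|}{}\\[-3.2ex]
\hline
$\conv$ & $\varphi=a\is\exists R.C\in X$, and &
  $X\cup a\is\Trans(Y(\tau),R^-)$\\
& $W=\Next(X,\varphi)$ is a successor of $X$ & for each $Y\in\Fr(W)$\\
\hline
\end{tabular}
\medskip
\caption{The branching and saturation rules. The clash rule $(\bot)$ is the
degenerate case with no branches.}\label{tab}
\end{table}

We count $(\bot)$ as the closure condition, so that the four static expansion
rules are $(\sqcap)$, $(\sqcup)$, $(\forall)$ and $\conv$; it is applied in
the same way as they are, and the word ``static'' covers it from now on.
In $\conv$ the frontier is taken in the current graph, and $W$ need not be
fully expanded. The rule may be inapplicable to $X$ at one moment and
applicable later. If the frontier is empty, the rule closes $X$.

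\medskip\noindent
\textbf{Procedure} $\Tableau(\mR,\mT,\mA)$.
\begin{enumerate}
\item Start with the single node
\[
\nu=\mA\cup\{R^-(b,a)\mid R(a,b)\in\mA\}\cup
\{a\is C\mid C\in\mT,\ a\text{ occurs in }\mA\}.
\]
\item While some rule is applicable to some and-node, choose any such
application and perform it.
\item Return the graph with its statuses.
\end{enumerate}

The calculus is cut-free. No rule guesses a formula or forms a complement:
every concept that is added comes from $\mT$, or from a concept already in the
graph by decomposition or transfer. All branching originates in disjunctions
of the input. Indeed, if $\sqcup$ does not occur in $\mT$ or $\mA$, then by
induction each frontier has at most one member and each or-node at most one
successor.

\begin{example}
The following knowledge base is taken from~\cite{N11}. Let
$\mR=\{r\sqsubseteq s,\ r^-\sqsubseteq s,\ s\circ s\sqsubseteq s\}$,
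$\mT=\{\exists r.(A\sqcap\forall s.\lnot A)\}$ and $\mA=\{a\is\top\}$. The
rule $(\exists)$ gives $\nu$ the successor
$W=\tau\is(\{A\sqcap\forall s.\lnot A\}\cup\mT)$. After $(\sqcap)$, the only
member of $\Fr(W)$ is $W\cup\tau\is\{A,\forall s.\lnot A\}$. Now $\conv$
turns $\nu$ into an or-node with the single successor
$X=\nu\cup a\is\{\lnot A,\forall s.\lnot A\}$. By $(\exists)$, $X$ gets the
successor $W\cup\tau\is\{\lnot A,\forall s.\lnot A\}$, which is closed by
$(\sqcap)$ and $(\bot)$. So $X$ and $\nu$ have status $\Unsat$.
\end{example}

\begin{example}
Let $\mR=\mT=\emptyset$ and
$\mA=\{a\is\lnot B,\ a\is\exists r.(\forall r^-.A\sqcup\forall r^-.B)\}$.
After $(\exists)$ and $(\sqcup)$, the successor $W$ of $\nu$ has two frontier
nodes, and $\conv$ splits $\nu$ into $X_A=\nu\cup\{a\is A\}$ and
$X_B=\nu\cup\{a\is B\}$. The rule $(\bot)$ closes $X_B$, and $(\exists)$ links
$X_A$ to the existing node $W$. Since $X_A$ is one of its own
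$\conv$-conclusions, no further rule applies. The root is $\mathsf{open}$.
\end{example}

Let $\cl$ consist of the subconcepts of the concepts in $\mT$ and $\mA$,
together with all $\forall P.D$ such that $\forall S.D$ is one of these
subconcepts, $P\sub S$ and $P$ is transitive. This set is closed under
subconcepts. Since $\sub$ is transitive, $\Gamma\subseteq\cl$ implies
$\Trans(\Gamma,R)\subseteq\cl$. Let $n$ be $|\cl|$ times the number of
individuals in $\mA$. It is polynomial in the size of $(\mR,\mT,\mA)$.

\begin{lemma}\label{lem:time}
Every run of $\Tableau(\mR,\mT,\mA)$ takes time $2^{O(n)}$ times a polynomial
in the size of the input. For every node $X$ and every individual $a$
occurring in $X$, we have $\mT\subseteq X(a)\subseteq\cl$.
\end{lemma}

\begin{proof}
The inclusions hold for $\nu$, and for $\Next(X,\varphi)$ if they hold for
$X$. A static rule only adds concepts from $\cl$ to individuals already in the
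node, so the inclusions hold throughout. Each node either extends $\nu$ by
concept assertions about individuals of $\mA$, or has the form
$\tau\is\Gamma$. Hence there are at most $2^{n+1}$ nodes. Each is subject to
at most $n$ applications of $(\exists)$ and at most one application of a
static rule. Frontiers are computed by graph search, so finding and performing
an application takes time polynomial in $|V|$ and the size of the input. The
same is true of computing the statuses.
\qed
\end{proof}

\begin{theorem}\label{thm}
Let $(\mR,\mT,\mA)$ be a \SHI knowledge base in NNF. For every order of rule
application, the cut-free procedure $\Tableau(\mR,\mT,\mA)$ defined above
stops in time exponential in the size of $(\mR,\mT,\mA)$. The rooted
``and-or'' graph $(V,E,\nu)$ that it returns has $\Status(\nu)\neq\Unsat$ if
and only if $(\mR,\mT,\mA)$ is satisfiable.
\end{theorem}

Lemma~\ref{lem:time} gives the time bound. The two directions of the
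equivalence are Corollary~\ref{cor:sound} and Lemma~\ref{lem:complete}.

\begin{remark}\label{rem}
This remark uses the notation of~\cite{N11} and is not needed for the proof.
The pseudocode printed there gives a wrong answer for some orders of expansion
that it permits. Take $\mR=\mT=\emptyset$ and
$\mA=\{a\is\exists s.F,\ b\is\exists s.F\}$, where
$F=\exists r.(\forall r^-.A\sqcap(B\sqcup\forall r^-.\bot))$. This has a
one-element model in which all concept and role names are non-empty.

The two assertions produce two non-states $v,v'$ labelled $\{F\}$. Expanding
$v$ leads to a state $u$ that becomes incomplete with
$\mathit{ConvMethod}(u)=0$ and $\mathit{FmlsRC}(u)=\{A\}$. The node
$\{\forall r^-.A,\ B\sqcup\forall r^-.\bot\}$ below $u$ is still unexpanded.
If it is chosen next, line~26 of $\mathtt{Apply}$ adds $\bot$ to
$\mathit{FmlsRC}(u)$, although only one disjunct demands it. When $v'$ is then
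linked to the cached state $u$, it is re-expanded with the single successor
$\{F,A,\bot\}$, and $\Unsat$ propagates to the root. This particular fault
disappears if $\mathit{FmlsRC}(u)$ is frozen once $u$ is incomplete.
\end{remark}

\section{Proofs of Soundness and Completeness}\label{sec:proofs}

\subsection{Soundness}

In every model $\mI$ of $\mR$,
\begin{equation}\label{eq:trans}
x\in\Gamma^\mI \text{ and } (x,y)\in R^\mI \quad\text{imply}\quad
y\in\Trans(\Gamma,R)^\mI .
\end{equation}
To see this, let $\forall S.D\in\Gamma$. If $R\sub S$, then $(x,y)\in S^\mI$,
so $y\in D^\mI$. If $R\sub P\sub S$ with $P$ transitive, then every $z$ with
$(y,z)\in P^\mI$ has $(x,z)\in P^\mI\subseteq S^\mI$, so
$y\in(\forall P.D)^\mI$.

\begin{lemma}\label{lem:sound}
At every stage of a run, if $\mI$ is a model of a node $X$, then:
\begin{enumerate}
\item if $X$ is an and-node, every successor of $X$ has a model;
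\item if $X$ is an or-node, $\mI$ is a model of some successor of $X$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\varphi=a\is\exists R.C\in X$ and $W=\Next(X,\varphi)$. Choose
$y\in C^\mI$ with $(a^\mI,y)\in R^\mI$, and let $\mJ$ be $\mI$ with $\tau$
reinterpreted as $y$. The two interpretations agree on all concepts and roles.
By~(\ref{eq:trans}), $\mJ$ is a model of $W$. This proves assertion~1.

We prove assertion~2 by induction on the number of steps. Successors of
or-nodes never change, so we need only consider the step that makes $X$ an
or-node. The rule used cannot be $(\bot)$, since $X$ has a model. The cases
$(\sqcap)$ and $(\sqcup)$ are immediate, and $(\forall)$ follows
from~(\ref{eq:trans}).

For $\conv$, take $\varphi$, $W$, $y$ and $\mJ$ as above, and work in the
graph just before the step. By the induction hypothesis, from any or-node of
which $\mJ$ is a model we can pass to a successor of which $\mJ$ is a model.
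Doing so repeatedly from $W$, we reach some $Y\in\Fr(W)$ of which $\mJ$ is a
model. Thus $y\in Y(\tau)^\mI$. As $(y,a^\mI)\in(R^-)^\mI$,
(\ref{eq:trans}) gives $a^\mI\in\Trans(Y(\tau),R^-)^\mI$. So $\mI$ is a model
of the conclusion that corresponds to $Y$.
\qed
\end{proof}

\begin{corollary}[Soundness]\label{cor:sound}
If $\Status(\nu)=\Unsat$ at some stage of a run, then $(\mR,\mT,\mA)$ is
unsatisfiable.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:sound}, the set of nodes without a model satisfies both
closure conditions in the definition of $\Unsat$. It therefore contains $\nu$.
But every model of $(\mR,\mT,\mA)$ is a model of $\nu$.
\qed
\end{proof}

\subsection{Completeness}

For sets $\Gamma,\Gamma'$ of concepts, write $\Gamma\to_R\Gamma'$ if
\[
\Trans(\Gamma,R)\subseteq\Gamma' \quad\text{and}\quad
\Trans(\Gamma',R^-)\subseteq\Gamma .
\]

\begin{lemma}\label{lem:roles}
The relation $\to_{R^-}$ is the converse of $\to_R$. If $R\sub S$, then
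$\to_R$ is included in $\to_S$. If $R$ is transitive, then so is $\to_R$.
\end{lemma}

\begin{proof}
The first assertion holds by definition. For the second, $R\sub S$ gives
$\Trans(\Gamma,S)\subseteq\Trans(\Gamma,R)$ and
$\Trans(\Gamma',S^-)\subseteq\Trans(\Gamma',R^-)$.

For the third, let $R$ be transitive and
$\Gamma_1\to_R\Gamma_2\to_R\Gamma_3$. Suppose $\forall S.D\in\Gamma_1$. If
$R\sub S$, then $\forall R.D\in\Gamma_2$, and hence $D\in\Gamma_3$. If
$R\sub P\sub S$ with $P$ transitive, then $\forall P.D\in\Gamma_2$, and hence
$\forall P.D\in\Gamma_3$. So $\Trans(\Gamma_1,R)\subseteq\Gamma_3$. The same
argument for $\Gamma_3\to_{R^-}\Gamma_2\to_{R^-}\Gamma_1$ gives
$\Trans(\Gamma_3,R^-)\subseteq\Gamma_1$.
\qed
\end{proof}

\begin{lemma}[Completeness]\label{lem:complete}
If $\Status(\nu)\neq\Unsat$ in the graph returned by
$\Tableau(\mR,\mT,\mA)$, then $(\mR,\mT,\mA)$ is satisfiable.
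\end{lemma}

\begin{proof}
Every $\mathsf{open}$ or-node has an $\mathsf{open}$ successor, so $\Fr(\nu)$
has a member $X_0$. Define $\mI$ by
\begin{align*}
\Delta^\mI &= \{X(a)\mid X \text{ is an and-node and $a$ occurs in } X\},\\
A^\mI &= \{\Gamma\in\Delta^\mI\mid A\in\Gamma\},\\
r^\mI &= \{(\Gamma,\Gamma')\in\Delta^\mI\times\Delta^\mI\mid
  \Gamma\to_r\Gamma'\},\\
a^\mI &= X_0(a) \quad\text{for $a$ occurring in $\mA$},
\end{align*}
interpreting the other individuals arbitrarily. The domain is non-empty
because $\mA$ is. By Lemma~\ref{lem:roles}, $R^\mI$ is the restriction of
$\to_R$ to $\Delta^\mI$ for every role $R$, and $\mI$ is a model of $\mR$.

We show by induction on $C$ that $C\in\Gamma\in\Delta^\mI$ implies
$\Gamma\in C^\mI$. Write $\Gamma=X(a)$ for an and-node $X$, and recall that no
rule is applicable to $X$.
\begin{itemize}
\item The cases $\top$ and $A$ are immediate. The cases $\bot$ and $\lnot A$
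hold because $(\bot)$ is not applicable.
\item If $C$ is $C_1\sqcap C_2$ (or $C_1\sqcup C_2$), then $X$ is among the
conclusions of the corresponding rule. So both (or at least one) of $C_1,C_2$
belong to $\Gamma$, and the induction hypothesis applies.
\item If $C=\forall R.D$ and $(\Gamma,\Gamma')\in R^\mI$, then
$D\in\Trans(\Gamma,R)\subseteq\Gamma'$. By the induction hypothesis,
$\Gamma'\in D^\mI$.
\item Let $C=\exists R.D$. Since $(\exists)$ is not applicable,
$W=\Next(X,a\is C)$ is a successor of $X$. Since $\conv$ is not applicable,
$X$ is among its conclusions. That is, some $Y\in\Fr(W)$ satisfies
$\Trans(Y(\tau),R^-)\subseteq\Gamma$. From $W\subseteq Y$ we get
$D\in Y(\tau)$ and $\Trans(\Gamma,R)\subseteq Y(\tau)$. Hence
$Y(\tau)\in\Delta^\mI$ and $\Gamma\to_R Y(\tau)$, and $Y(\tau)\in D^\mI$ by
the induction hypothesis.
\end{itemize}

By Lemma~\ref{lem:time}, every element of $\Delta^\mI$ includes $\mT$, so
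$\mI$ is a model of $\mT$. Since $\nu\subseteq X_0$, each $a\is C\in\mA$ has
$C\in X_0(a)$ and is therefore true in $\mI$. Finally, let $R(a,b)\in\mA$.
Then $X_0$ contains $R(a,b)$ and $R^-(b,a)$. As $(\forall)$ is applicable to
neither, $X_0(a)\to_R X_0(b)$, so $R(a,b)$ is true in $\mI$.
\qed
\end{proof}

\section{Conclusions}\label{sec:conc}

Satisfiability of \SHI knowledge bases is decided in exponential time by a
cut-free tableau with five expansion rules and a clash condition. Unlike the
procedures of~\cite{GW09,GW10,N11}, it shares every node and keeps no parent
pointers, stored alternative sets or parent-dependent statuses. Unlike that
of~\cite{GN07}, it uses no cuts and handles ABoxes. The order of rule
application is free, and by Corollary~\ref{cor:sound} a run may stop as soon
as the root has status $\Unsat$. We have not implemented the procedure and
make no claim about its speed in practice.

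\end{document}
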